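# Sharp Thresholds in the Penalty Order for Basis Exploration with Bayesian Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian selection of the number of spline knots tends to underfit, and adding a difference penalty to the prior has been proposed as a cure. We determine when this works, for Gaussian regression with a random design and tensor-product splines of order $l\ge4$ on equally spaced knots. Consider first anisotropic Hölder smoothness at most $l$, with one smoothing parameter per coordinate. Suitable hyperpriors attain the minimax rate, with no logarithmic factor, as soon as the penalty order reaches the smoothness in a single coordinate. If it does so in no coordinate, the logarithm is unavoidable for every hyperprior satisfying weak conditions. Consider next pointwise credible intervals under a uniform design in dimension $p\le l$, with diffuse hyperpriors, a common penalty order $q$, and a smooth truth that is not polynomial in any coordinate. If $q<l$, the average coverage tends to zero on every cube where an $l$th derivative along a coordinate has no zero. If $q=l$, the average coverage on a cube can be arbitrarily small. If $q>l$, the coverage at every interior point converges to an explicit limit above the nominal level. For cubic splines in this setting, fourth differences remove the logarithm over the whole smoothness range, but valid intervals require fifth differences.

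## 1 Introduction

We study the regression model
$$
y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}\mathrm N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}
$$
with $x_i\in[0,1]^p$ and unknown $\sigma^2$. The function $f$ is modeled by a tensor-product spline of order $l$ with equally spaced knots. Its smoothness can be controlled by a prior on the numbers of knots, which is called Bayesian basis exploration (BBE). It can also be controlled by penalizing $q$th differences of the coefficients, as in P-splines (Eilers and Marx, 1996; Lang and Brezger, 2004).

Lim, Pyeon and Jeong (2023) observed that BBE selects too few knots when the true function is not a spline, so that its credible intervals undercover. They added a second-order difference penalty to the prior and reported clear numerical improvements. Their theorem, however, gives the same contraction rate as unpenalized BBE (de Jonge and van Zanten, 2012; Shen and Ghosal, 2015), including its logarithmic factor, and it does not address coverage. This leaves open whether a penalty removes the underfitting or only postpones it.

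We show that the answer depends on the order of the penalty, and that estimation and inference have different thresholds. For estimation, let $\alpha_m\le l$ be the smoothness and $q_m$ the penalty order in coordinate $m$. With separate smoothing parameters and suitable hyperpriors, the posterior attains the exact minimax rate if and only if $\alpha_m\le q_m$ for at least one $m$ (Theorem 1). The other coordinates may be smoother than their penalties, because the knots adapt to them at no logarithmic cost.

For inference, the penalty order must be compared with the spline order (Theorem 2). Take a uniform design, $l\ge 4$, $p\le l$, diffuse hyperpriors, and a smooth truth that is not polynomial in any coordinate. The intervals fail when $q<l$. They fail for some truths when $q=l$. They are conservative at every interior point when $q>l$. The negative result for $q<l$ holds for more general designs and hyperpriors. In particular, the second-order penalty of Lim et al. does not restore coverage asymptotically.

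Several earlier results are close to ours. Rousseau and Szabó (2020) showed that credible balls of sieve priors can need inflation by $\sqrt{\log n}$. Gao and Zhou (2016) removed the logarithm from the contraction rate with specially built block priors. Norets and Stenborg Petterson (2026) obtained exact anisotropic rates for conditional densities when the ratios of the smoothness levels are known. For a rescaled Gaussian prior without truncation, Szabó, van der Vaart and van Zanten (2013) found a smoothness threshold for adaptation. Bach and Klein (2026) proved nearly optimal rates for penalized splines with deterministic knots.

The coverage of smoothing-spline and Gaussian process intervals was studied by Wahba (1983), Nychka (1988), Sniekers and van der Vaart (2015), and Yang, Bhattacharya and Pati (2017). The number of knots is not a parameter in those works. Claeskens, Krivobokova and Opsomer (2009) distinguished a regime with few knots from one with many, and Kauermann and Opsomer (2011) proposed choosing the number of knots by likelihood. Our coverage theorem identifies the regime that the posterior selects when knots and smoothing parameters are learned together.

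Section 2 defines the prior. Sections 3 and 4 state the two theorems, and Section 5 discusses their scope. All proofs are in the appendices.

### 1.1 Notation

We write $\langle g,g'\rangle_n=n^{-1}\sum_i g(x_i)g'(x_i)$, with norm $\|\cdot\|_n$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on $[0,1]^p$, as does the statement $g\not\equiv0$. The Euclidean norm is $\|\cdot\|$, and a function is identified with its vector of values when convenient.

The space $C^r$ consists of the compactly supported functions on $\mathbb R^p$ with continuous derivatives up to order $r$. Differentiation in coordinate $m$ is $\partial_m$. A cube is a closed axis-parallel cube in $[0,1]^p$ with positive side. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$. The true parameters are $(f_0,\sigma_0)$, with expectation $\mathbb E_0$.

## 2 Basis Exploration with Roughness Penalties

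Fix $l\ge4$, and let $\psi$ be the cardinal B-spline of order $l$, supported on $[0,l]$. For $K\in\mathbb N^p$, put $|K|=\prod_mK_m$ and $J_m=K_m+l-1$. The space $\mathcal S_K$ consists of the functions
$$
s(x)=\sum_j\theta_j\psi_j(x),\qquad \psi_j(x)=\prod_{m=1}^p\psi(K_mx_m-j_m),\qquad 1-l\le j_m\le K_m-1,
$$
on $[0,1]^p$. The knots divide the unit cube into $|K|$ cells.

Let $\Delta_m$ be the forward difference of the array $\theta$ in coordinate $m$, and let $\bar s=\langle s,1\rangle_n$. Fix $\kappa>0$ and integers $q_m\ge1$. For $h=(K,\lambda_0,\dots,\lambda_p)$, define
$$
Q_h(s)=\frac{\bar s^2}{\kappa^2}+\frac{\|s-\bar s\|_n^2}{\lambda_0}+\sum_{m=1}^p\frac{\|\Delta_m^{q_m}\theta\|^2}{\lambda_m}.\tag{2}
$$
Given $(h,\sigma)$, the prior on $\mathcal S_K$ has density proportional to $\exp\{-Q_h/(2\sigma^2)\}$. We take $\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma)$ with fixed positive parameters. The quantities $\sigma^2$, $K$ and $\lambda=(\lambda_0,\dots,\lambda_p)$ are a priori independent. The prior $\pi(K)$ is supported on $|K|\le n/(\log n)^2$.

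Taking $\lambda_1=\dots=\lambda_p=\infty$ gives BBE with a mixture of g-priors. The prior of Lim et al., written in this basis and restricted to this range of $K$, has $q_m=2$, $\lambda_0=\lambda'/\tau$ and $\lambda_m=\lambda'/(1-\tau)$. Here $\lambda'$ and $\tau$ are their dispersion and weight parameters.

Let $\sigma^2\Sigma_h$ be the conditional prior covariance of $(f(x_i))_{i\le n}$, and put $H_h=\Sigma_h(I+\Sigma_h)^{-1}$. The posterior mean given $h$ is $H_hy$. The marginal likelihood is proportional to
$$
m_h(y)=\det(I+\Sigma_h)^{-1/2}(2b_\sigma+Z_h)^{-a_\sigma-n/2},\qquad Z_h=y^T(I-H_h)y.
$$
Our analysis replaces $-2\log m_h$ by the criterion $F_h=A_h/\sigma_0^2+\Omega_h$, where
$$
A_h=f_0^T(I-H_h)f_0=\min_{s\in\mathcal S_K}\{n\|f_0-s\|_n^2+Q_h(s)\},\qquad \Omega_h=\sum_k\omega(\xi_k).\tag{3}
$$
The $\xi_k$ are the nonzero eigenvalues of $\Sigma_h$, and $\omega(\xi)=\log(1+\xi)-\xi/(1+\xi)$ is increasing. Thus $A_h$ is the cost of approximating $f_0$, and $\Omega_h$ is the cost of model complexity.

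## 3 Posterior Contraction Rates

We use the following conditions.

**(A1)** The $x_i$ are independent of the errors and iid, with a density $\mu$ bounded away from zero and infinity.

**(A2)** The function $f_0$ belongs to $\mathcal H^\alpha(L)$ for some $\alpha\in(0,l]^p$ and $L>0$. This means that it extends to $\mathbb R^p$ so that, on every line in direction $m$, its derivatives of orders $0,\dots,\lceil\alpha_m\rceil-1$ are bounded by $L$. The last of them is Hölder with exponent $\alpha_m-\lceil\alpha_m\rceil+1$ and constant $L$. We put $\bar\alpha^{-1}=p^{-1}\sum_m\alpha_m^{-1}$.

**(A3)** We have $\log\pi(K)\gtrsim-|K|\log n$ for $|K|\le2^pn^{p/(2\bar\alpha+p)}$. For some $k>0$, we also have $\Pi\{\lambda_0\le n^k,\ \min_{0\le m\le p}\lambda_m\ge1/k\}\ge n^{-k}$.

**(A4)** The parameters $\lambda_0,\dots,\lambda_p$ are independent, with priors that do not depend on $n$. The priors of $\lambda_1,\dots,\lambda_p$ have densities bounded away from zero on $(0,1]$.

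Condition (A3) allows any fixed prior on $\lambda$, together with Poisson-type or heavier tails for $|K|$. The hyperpriors of Lim et al. satisfy it. Independent exponential priors satisfy (A4).

**Theorem 1 (Threshold for exact adaptation).** *Suppose that (A1)–(A3) hold.*

*(i) Assume (A4), and let $\log\pi(K)\gtrsim-|K|-\log n$ on the range in (A3). Assume also one of the following:*

- *$\pi(K)\lesssim e^{-c|K|}$ for some $c>0$;*
- *$\sum_mq_m^{-1}<2$, and $\lambda_0$ is bounded away from zero.*

*If $\alpha_m\le q_m$ for at least one $m$, then for every $M_n\to\infty$,*
$$
\sup_{f_0\in\mathcal H^\alpha(L)}\mathbb E_0\Pi\big\{\|f-f_0\|_n+|\sigma-\sigma_0|>M_nn^{-\bar\alpha/(2\bar\alpha+p)}\mid y\big\}\to0 .
$$

*(ii) If $\alpha_m>q_m$ for every $m$, there are $c>0$ and a sequence of true functions in $\mathcal H^\alpha(L)$ along which*
$$
\mathbb E_0\Pi\big\{\|f-f_0\|_n\le c\,(\log n/n)^{\bar\alpha/(2\bar\alpha+p)}\mid y\big\}\to0 .
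$$

*(iii) Suppose that all $q_m$ equal $q$, that $\lambda_1=\dots=\lambda_p$ almost surely, and that $\pi(K)\lesssim e^{-c|K|}$. Then the conclusion of (ii) holds as soon as $\alpha_m>q$ for one $m$.*

The choice $\pi(K)\propto e^{-|K|}$ with exponential priors on the $\lambda_m$ meets the prior conditions in (i) for every $\alpha$. This prior therefore attains the minimax rate exactly when $\min_m(\alpha_m-q_m)\le0$. If $q_1=l$, it does so on all of $(0,l]^p$. Part (iii) shows that separate smoothing parameters are needed for this conclusion when the penalty order is common and below $l$.

The proof is in Appendix A, and its idea is short. Without an effective penalty, each coefficient contributes a term of order $\log n$ to $\Omega_h$. If $\alpha_1\le q_1$, the first penalty can be made as strong as the data at the finest resolution, without increasing the order of $A_h$. A coefficient of frequency $i$ in that coordinate then costs at most about $\log\{1+(K_1/i)^{2q_1}\}$, whatever its other frequencies are. These costs have a bounded average. If every $\alpha_m$ exceeds $q_m$, each penalty that the truth can afford is too weak by a power of $n$.

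## 4 Coverage of Credible Intervals

Fix $\gamma\in(0,1)$. Let $I_n(x)$ be the equal-tailed $1-\gamma$ credible interval for $f(x)$ under the full hierarchical posterior. Define
$$
c_n(x)=\mathbb P_0\{f_0(x)\in I_n(x)\mid x_1,\dots,x_n\}.
$$
For a cube $R$, let $\bar c_n(R)$ be the average of $c_n(x_i)$ over the design points in $R$. This is a local version of the average coverage of Wahba (1983). For $q\ge l$ we need one more condition.

**(A5)** The density $\mu$ is uniform, $p\le l$, and all $q_m$ equal $q$. The prior $\pi(K)$ is supported on $|K|\le\sqrt n$ and is at least $n^{-k}$ there, for some $k>0$.

Conditions (A4) and (A5) imply (A3) with $\alpha=(l,\dots,l)$. All three parts of the next theorem therefore apply under (A1), (A4) and (A5). Let $\Phi$ be the standard normal distribution function, and put $z_\gamma=\Phi^{-1}(1-\gamma/2)$.

**Theorem 2 (Threshold for coverage).** *Suppose that (A1) holds.*

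*(i) Assume (A3) with $\alpha=(l,\dots,l)$, and let $q_m<l$ for every $m$. Let $f_0\in C^l$ satisfy $\partial_m^lf_0\not\equiv0$ for every $m$. Then $\bar c_n(R)\to0$ in probability for every cube $R$ on which some $\partial_m^lf_0$ has no zero.*

*(ii) Assume (A4) and (A5) with $q=l$. For every $\delta>0$ there are $f_0\in C^\infty$, not polynomial in any coordinate, and an interior cube $R$ such that $\mathbb P\{\bar c_n(R)\le\delta\}\to1$.*

*(iii) Assume (A4) and (A5) with $q>l$. Let $f_0\in C^q$ satisfy $\partial_m^qf_0\not\equiv0$ for every $m$. Then, uniformly over $x$ in compact subsets of $(0,1)^p$,*
$$
c_n(x)\to2\Phi\Big(z_\gamma\sqrt{\tfrac{2q}{2q-p}}\Big)-1>1-\gamma\qquad\text{in probability}.
$$
*At each such $x$, the length of $I_n(x)$ is of exact order $n^{-q/(2q+p)}$ in probability.*

Part (i) applies to the prior of Lim et al., as embedded in Section 2, and to their test function $1+\sin(2\pi x)$. Its $l$th derivative has finitely many zeros in $[0,1]$, so the average coverage over the whole interval tends to zero. In part (iii), cubic splines with $q=5$ give nominal 95% intervals a limiting coverage of 96.1% for $p=1$ and 97.2% for $p=2$.

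The three cases reflect which device the marginal likelihood uses for smoothing. For $q<l$ it uses few knots, and the spline approximation error exceeds the posterior standard deviation by a factor of order $\sqrt{\log n}$. For $q>l$ it uses the penalty, with enough knots to make that error negligible. For $q=l$ the two devices have costs of the same order, so constants decide. Lemma 6 shows that a coarse grid wins for every $l\ge4$.

The spline spaces are not nested, and their approximation errors oscillate with different phases. Averaging over $K$ could therefore widen the intervals enough to cover. Lemma 2 rules this out by bounding the between-model variance.

**Remark 1 (The limit in part (iii)).** The factor $2q/(2q-p)$ is the ratio of posterior to sampling variance for the equivalent kernel. For $p=1$ it is familiar from smoothing splines, as is the tendency of the marginal likelihood to undersmooth (Wahba, 1983, 1985). Theorem 2 determines when this behavior survives a prior on the number of knots.

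## 5 Discussion

The results suggest three changes to penalty-induced basis exploration: use differences of order $l+1$, give each coordinate its own smoothing parameter, and use a diffuse prior on the numbers of knots. For example, take $\lambda_0=1$, exponential priors on the other $\lambda_m$, and a uniform prior on $|K|\le\sqrt n$. For a uniform design with $p\le l$, this prior satisfies Theorem 1(i) whenever $\bar\alpha>p/2$, and it also satisfies Theorem 2(iii).

The coverage statements are asymptotic and concern a fixed smooth truth. They give no uniform coverage over a Hölder ball, and the positive result does not apply to functions rougher than the penalty order. The failure for $q<l$ is driven by a logarithm, so it is compatible with good coverage in moderate samples. We have not treated $q\ge l$ under nonuniform designs, where the comparison of constants at $q=l$ may change.

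## Appendices

Define
$$
\rho_0=\frac{\max(\kappa^{-2},\lambda_0^{-1})}n,\qquad \rho_m=\frac{|K|}{n\lambda_m}=(\eta_mK_m)^{2q_m},\qquad L_m=\min(K_m,\eta_m^{-1}).
$$
The middle identity defines the bandwidth $\eta_m$, and $L_m$ is the effective resolution in coordinate $m$. The B-splines are nonnegative, sum to one, and are linearly independent on each cell. Hence
$$
c\|\theta\|^2/|K|\le\|s\|_2^2\le\|\theta\|^2/|K|.\tag{4}
$$
The Gram matrix of the integer translates of $\psi$ has symbol
$$
a(t)=\{2\sin(t/2)\}^{2l}\sum_{k\in\mathbb Z}(t+2\pi k)^{-2l}.
$$
This is a trigonometric polynomial with $0<a\le a(0)=1$.

Let $\beta$ be the periodic Bernoulli function of order $l$, divided by $l!$. It has mean zero, and $\int_0^1\beta^2=2\zeta(2l)(2\pi)^{-2l}$. For $2q>p$, put
$$
c_q=(2\pi)^{-p}\int_{\mathbb R^p}\omega\Big(1\big/\textstyle\sum_mt_m^{2q}\Big)dt,\qquad 
\Omega(\rho)=\displaystyle\int_{[0,1]^p}\omega\bigg(\frac{\prod_ma(\pi v_m)}{\rho\sum_m\{2\sin(\pi v_m/2)\}^{2l}}\bigg)dv .
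$$

### A Proofs of the Main Results

We first state seven lemmas, which are proved in Appendix B. The true function may depend on $n$, but it is uniformly bounded. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$.

**Lemma 1 (Design).** *Put $\delta_K=(|K|\log n/n)^{1/2}$. With probability tending to one, the following hold uniformly over $|K|\le n/(\log n)^2$.*

*(a) For every cell $E$ and every polynomial $u$ of coordinate degrees below $l$, $\|u1_E\|_n^2=(1+O(\delta_K))\|u1_E\|_\mu^2$.*

*(b) For every $s\in\mathcal S_K$, $\|f_0-s\|_n^2=(1+o(1))\|f_0-s\|_\mu^2+O((\log n)^2/n)$.*

*(c) The empirical and population measures of the sets $\{x\in R:|f_0-s|(x)\le t\}$ differ by $o(1)$, uniformly over cubes $R$, $s\in\mathcal S_K$ and $t>0$.*

From now on we fix any sequence of designs with these properties and condition on it. Constants in Lemma 2 may depend on $f_0$ only through its uniform bound.

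**Lemma 2 (Posterior of the hyperparameters).** *Suppose that $n^c\le T\le n^{1-c}$, $0\le T'\lesssim T$, and $\Pi\{F_h\le T\}\ge e^{-T'/2}$. For a sufficiently large $C$, call $h$ typical if*
$$
F_h\le T+T'+CT/\log n .
$$
*When $\pi(K)\lesssim e^{-c|K|}$, require also that $|K|\le CT$. With probability at least $1-n^{-20}$, the atypical values have posterior mass at most $n^{-20}$, and every typical $h$ satisfies*
$$
\|H_hy-f_0\|^2\lesssim T,\qquad |Z_h-n\sigma_0^2|\lesssim T+\operatorname{tr}H_h+\sqrt{n\log n}.
$$
*Suppose further that $\operatorname{tr}H_h\lesssim T$ for typical $h$. If $\hat f$ is the posterior mean, then*
$$
W:=\int\|H_hy-\hat f\|^2\,d\Pi(h\mid y)=O_P\big(\sqrt{T\log n}+T^2/n\big).
$$

The reduction to a deterministic criterion is in the spirit of Rousseau and Szabó (2017). We need it with leading constant one.

**Lemma 3 (Complexity).** *The following bounds hold, with constants independent of $f_0$.*

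*(a) For integers $0\le M_m<J_m/2$,*
$$
\Omega_h\ge\sum_{k:\,|k_m|\le M_m}\omega\Big(1\big/\big\{\rho_0+C\textstyle\sum_m(\eta_mk_m)^{2q_m}\big\}\Big).
$$
*In particular, $\Omega_h\gtrsim\prod_m(1+L_m)$ if $\rho_0\le1$.*

*(b) If $\sum_mq_m^{-1}<2$ and $R$ is a cube of side $r$, then $\sum_{x_i\in R}(H_h)_{ii}\le C\prod_m(1+rL_m)$, with $C$ independent of $R$.*

*(c) If $\lambda_0\lesssim1$, and some $m$ has $\rho_m\ge1$ and $K_m\ge\log n$, then $\Omega_h\lesssim|K|$.*

*Under (A5) with $q\ge l$, the following also hold.*

*(d) For each $\delta>0$ there is $\rho^\dagger<\infty$ such that $\Omega_h\ge(c_q-\delta)/\prod_m\eta_m$ eventually, whenever $\rho_0\to0$, all $\eta_m\to0$, and $\rho_1,\dots,\rho_p\ge\rho^\dagger$.*

*(e) If $\lambda_0\lesssim1$, $\eta_1\asymp\dots\asymp\eta_p\lesssim(\log n)^{-2}$, and $\rho_1,\dots,\rho_p\to\infty$, then $\Omega_h\le(c_q+o(1))/\prod_m\eta_m$.*

*(f) If $q=l$, $\lambda_0\lesssim1$, $K_1=\dots=K_p\ge(\log n)^2$, and $\rho_1,\dots,\rho_p\to\rho\in(0,\infty)$, then $\Omega_h\le(\Omega(\rho)+o(1))|K|$.*

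**Lemma 4 (Approximation).** *There is a linear map $f\mapsto s_f\in\mathcal S_K$ whose coefficients $\theta$ have the following properties.*

*(a) If $f\in\mathcal H^\alpha(L)$, then $\|f-s_f\|_\infty\lesssim\sum_mK_m^{-\alpha_m}$ and $\max_j|\theta_j|\lesssim1$. If $\alpha_m\le q$, then $\max_j|\Delta_m^q\theta_j|\lesssim K_m^{-\alpha_m}$.*

*(b) If $f\in C^q$ and all $K_m\to\infty$, then $K_m^q\Delta_m^q\theta_j=\partial_m^qf(j/K)+o(1)$ uniformly in $j$.*

*(c) If $f\in C^l$ and $K_1=\dots=K_p\to\infty$, then $K_1^{2l}\|f-s_f\|_2^2\to\int_0^1\beta^2\cdot\sum_m\|\partial_m^lf\|_2^2$.*

Part (c) is the Bernoulli expansion familiar from Barrow and Smith (1978).

**Lemma 5 (Cost of approximation).** *Let $f_0$ converge uniformly on $[0,1]^p$ to a nonconstant $f\in C^l$. Take a sequence $h$ with $A_h=o(n)$, and let $s$, with coefficients $\theta$, attain the minimum in (3). Then:*

*(a) $\rho_0\lesssim(1+A_h)/n$.*

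*(b) If $f_0=f$ and $\partial_m^lf\not\equiv0$, then $K_m\to\infty$. Eventually $\|f-s\|_2^2\ge c\|\partial_m^lf\|_2^2K_m^{-2l}$, where $c>0$ depends only on $l$.*

*(c) If $f\in C^{q_m}$, and either $q_m<l$ or $K_m\to\infty$, then*
$$
\lambda_m^{-1}\|\Delta_m^{q_m}\theta\|^2\ge n\eta_m^{2q_m}\big(\|\partial_m^{q_m}f\|_2^2-o(1)\big).
$$

**Lemma 6 (Comparison at the critical order).** *Let $\rho^\circ=(2/(3\pi))^{2l}$ and $b=1+2\zeta(2l)(3/4)^{2l}$. If $l\ge4$ and $p\le l$, then*
$$
c^\circ:=b^{p/(2l)}\,(2/(3\pi))^p\,\Omega(\rho^\circ)<c_l .
$$

**Lemma 7 (Undercoverage).** *In the setting of Lemma 2, let $f_0\in C^l$, and let $R$ be a fixed cube containing $n_R$ design points. Let $v$ and $\bar K\to\infty$ be sequences with $\sqrt{T\log n}+T^2/n=o(nv^2)$, and let $M>0$. Suppose that every typical $h$ satisfies:*

- *$\operatorname{tr}H_h\lesssim T$ and $\sum_{x_i\in R}(H_h)_{ii}\le n_Rv^2$;*
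- *$K_m\le\bar K$ for some $m$ such that $|\partial_m^lf_0|\ge M$ on $R$.*

*Then for every fixed $t>0$,*
$$
\bar c_n(R)\le Ct^{-2}+C\bar K(tv/M)^{1/l}+o(1),
$$
*where $C$ depends only on $l$, $\mu$, $\gamma$ and $\sigma_0$.*

#### Proof of Theorem 1

*Part (i).* Say that $\alpha_1\le q_1$. Put $\epsilon=n^{-\bar\alpha/(2\bar\alpha+p)}$, $D=n\epsilon^2$ and $K_m=\lceil\epsilon^{-1/\alpha_m}\rceil$, so that $|K|\asymp D$. Restrict $\lambda_1$ so that $\rho_1\in[1,2]$. Take $\lambda_m\in[1/2,1]$ for $m\ge2$, and take $\lambda_0$ in a fixed compact subset of $(0,\infty)$ with positive prior mass. These values of $h$ have prior mass at least $e^{-CD}$.

For them, Lemma 4(a) gives
$$
A_h\lesssim n\epsilon^2+nK_1^{-2\alpha_1}+|K|\lesssim D,
$$
and Lemma 3(c) gives $\Omega_h\lesssim D$. Thus Lemma 2 applies with $T\asymp T'\asymp D$.

Every typical $h$ has $\operatorname{tr}H_h\lesssim D$. Under the exponential tail condition, this follows from $\operatorname{tr}H_h\lesssim|K|$. Under the alternative condition, $\rho_0\le1$ for large $n$, and Lemma 3(a,b) gives $\operatorname{tr}H_h\lesssim\Omega_h$.

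Given a typical $h$, the posterior of $\sigma^2$ is $\mathrm{IG}(a_\sigma+n/2,b_\sigma+Z_h/2)$. Its mean is $\sigma_0^2+O(\epsilon)$ and its variance is $O(1/n)$. Moreover,
$$
\mathbb E(\|f-f_0\|^2\mid h,y)=\|H_hy-f_0\|^2+\mathbb E(\sigma^2\mid h,y)\operatorname{tr}H_h\lesssim n\epsilon^2 .
$$
Markov's inequality proves the claim. The only design property used is Lemma 1(a), which does not involve $f_0$, so the convergence is uniform over the ball.

*Part (ii).* Now put $\epsilon=(\log n/n)^{\bar\alpha/(2\bar\alpha+p)}$, $N_m=\epsilon^{-1/\alpha_m}$ and $D=\prod_mN_m$. Then $n\epsilon^2=D\log n$. Take $K_m=\lceil N_m\rceil$ and $\lambda$ in the set of (A3). Lemma 4(a) gives $A_h\lesssim D\log n$. Since $\xi_k\le n\max(\kappa^2,\lambda_0)$, also $\Omega_h\lesssim D\log n$. Lemma 2 therefore applies with $T\asymp T'\asymp D\log n$, uniformly over the ball.

Suppose that $f_0$ converges uniformly to some $f\in C^l$ with $\partial_m^{q_m}f\not\equiv0$ for every $m$. Since $q_m<l$, Lemma 5(a,c) shows that typical $h$ have $\rho_0\lesssim\epsilon^2$ and $\eta_m\lesssim\epsilon^{1/q_m}$. Put $P_m=\epsilon^{-2/(\alpha_m+q_m)}$. Both $\eta_mP_m$ and $N_m/P_m$ are then at most $n^{-c}$.

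Apply Lemma 3(a) with $M_m=\lfloor\min(K_m,P_m)/3\rfloor$. Every summand is at least $c\log n$, so typical $h$ satisfy
$$
\prod_m\min(K_m,P_m)\le C_1D .\tag{5}
$$
Hence $K_m\le C_2N_m$ for some $m$. The constant $C_2$ depends on the sequence $f_0$ at most through its limit $f$.

Choose, on the unit cube,
$$
f_0(x)=c_0\sum_{m:\,\alpha_m>q_m}x_m^{q_m}+c_0\sum_{m=1}^p(C_2N_m)^{-\alpha_m}\cos(2\pi C_2N_mx_m).\tag{6}
$$
For a small $c_0$ independent of $C_2$, this function lies in the ball for large $n$. Its limit does not depend on $C_2$, so the choice is not circular.

If $K_m\le C_2N_m$, every knot interval in direction $m$ contains a full period of the $m$th cosine. On an interval of one period, a cosine has relative $L_2$ distance at least $c$ from the polynomials of degree below $l$, uniformly in its phase. Integrating over lines gives $\|f_0-s\|_2\gtrsim\epsilon$ for every $s\in\mathcal S_K$. Lemma 1(b) transfers this bound to $\|\cdot\|_n$. It holds for every typical $h$, which proves (ii).

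*Part (iii).* Keep the notation of (ii), use (6), and say that $\alpha_1>q$. Typical $h$ again have $\rho_0\lesssim\epsilon^2$ and $\eta_1\lesssim\epsilon^{1/q}$. They also have $|K|\lesssim D\log n$.

If $K_1>P_1$, the last bound forces $K_m\le N_m$ for another $m$. If $K_1\le P_1$, then $\rho_1=\dots=\rho_p\le n^{-c}$. Lemma 3(a) then gives $\Omega_h\gtrsim|K|\log n$, so $|K|\lesssim D$. In either case $K_m\le C_2N_m$ for some $m$, and the proof ends as before. ∎

#### Proof of Theorem 2

*Part (i).* Use the notation of the proof of Theorem 1(ii) with all $\alpha_m=l$. Thus $N_m=N=(n/\log n)^{1/(2l+p)}$ and $D=N^p$. Lemmas 5(b) and 1(b) give $K_m\gtrsim N$ for every $m$ and every typical $h$. Then (5) gives $K_m\lesssim N$ for every $m$, and so $\operatorname{tr}H_h\lesssim D$.

Lemma 7 applies with $T\asymp D\log n$, $\bar K\asymp N$ and $v^2\asymp D/n=N^{-2l}/\log n$. Since $\bar Kv^{1/l}\to0$, we obtain $\limsup\bar c_n(R)\le Ct^{-2}$ for every $t$.

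*Part (ii).* Put $N=n^{1/(2l+p)}$ and $D=N^p$. Let $f_0\in C^\infty$ be normalized by $\|\partial_m^lf_0\|_2=\sigma_0$ for every $m$. The constants below do not otherwise depend on $f_0$, although the sample size from which they apply may do so. Define
$$
V(c)=\min_{u\in(0,\infty)^p}\Big\{\sum_mu_m^{-2l}+c\prod_mu_m\Big\}.
$$
The minimum is attained at equal coordinates, and $V$ is strictly increasing.

For fixed $u>0$, take $K_m=\lceil2uN/(3\pi)\rceil$ for all $m$. Take $\rho_m/\rho^\circ\in[1,1+1/\log n]$ and $\lambda_0$ in a fixed compact set of positive prior mass. These values have prior mass at least $n^{-C}$, and $\eta_m\sim1/(uN)$. Lemmas 1(b), 3(f) and 4(b,c) give
$$
F_h/D\le bpu^{-2l}+(2/(3\pi))^p\,\Omega(\rho^\circ)\,u^p+o(1),
$$
because $1+\int_0^1\beta^2/\rho^\circ=b$. Rescaling $u$ by $b^{1/(2l)}$ shows that the minimum of the main term is $V(c^\circ)$. Apply Lemma 2 with $T'\asymp\log n$. Typical $h$ then satisfy
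$$
F_h\le(V(c^\circ)+o(1))D.\tag{7}
$$

Lemmas 5 and 1(b) give $\rho_0\to0$ and $L_m\gtrsim N$ for every $m$. Lemma 3(a) gives $\prod_mL_m\lesssim D$. Hence $L_m\asymp N$ for every $m$.

By Lemma 6, we may fix $c'\in(c^\circ,c_l)$. Let $\rho^\dagger$ correspond to $\delta=c_l-c'$ in Lemma 3(d). Suppose that a subsequence of typical values had $\rho_1,\dots,\rho_p\ge\rho^\dagger$. With $u_m=1/(\eta_mN)$, Lemmas 3(d) and 5(c) would give
$$
F_h/D\ge(1-o(1))\Big\{\sum_mu_m^{-2l}+c'\prod_mu_m\Big\}\ge(1-o(1))V(c').
$$
This contradicts (7). Thus each typical $h$ eventually has a coordinate with $\rho_m<\rho^\dagger$. In that coordinate $K_m\lesssim L_m\lesssim N$.

Let $R$ be a cube on which $|\partial_m^lf_0|\ge M$ for all $m$. By Lemma 3(b), Lemma 7 applies with $v^2=CD/n=CN^{-2l}$ and $\bar K=CN$, where $C$ does not depend on $R$ or $f_0$. Taking $t=\sqrt M$ gives
$$
\limsup_n\bar c_n(R)\le C\big(M^{-1}+M^{-1/(2l)}\big).
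$$

It remains to make $M$ large. Take $g\in C^\infty$, symmetric in its coordinates, with $\int_{\mathbb R^p}(\partial_m^lg)^2=\sigma_0^2$ and $\partial_m^lg(0)\ne0$. For an interior point $x^\circ$ and small $r$, put $f_0(x)=r^{l-p/2}g((x-x^\circ)/r)$. This function has the required normalization, and we may take $M\asymp r^{-p/2}$ on a small cube around $x^\circ$.

*Part (iii).* Put $N=n^{1/(2q+p)}$, $D=N^p$ and $\epsilon=N^{-q}=\sqrt{D/n}$. Since $p\le l<q$, we have $D\le n^{1/3}$.

**Step 1: the typical hyperparameters.** Define
$$
U(u)=\sigma_0^{-2}\sum_m\|\partial_m^qf_0\|_2^2\,u_m^{-2q}+c_q\prod_mu_m .
$$
This function is strictly convex and coercive in $(\log u_m)_m$. Let $u^*$ be its unique minimizer, and put $\eta_m^*=1/(u_m^*N)$.

Take $K_m=\lceil N^{q/l}\log n\rceil$, for which $|K|\le\sqrt n$ eventually because $p\le l$. Take $\eta_m/\eta_m^*\in[1,1+1/\log n]$ and $\lambda_0$ in a fixed compact set of positive prior mass. These values have prior mass at least $n^{-C}$. Lemmas 3(e) and 4(a,b) give $F_h\le(U(u^*)+o(1))D$ for them. By Lemma 2, a bound of the same form holds for all typical $h$.

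For typical $h$, Lemmas 5 and 1(b) give $\rho_0\lesssim\epsilon^2$, $K_m\gtrsim N^{q/l}$ and $\eta_m\lesssim1/N$. Lemma 3(a) then gives $L_m\asymp N$. Hence $\eta_m\asymp1/N$ and $r_m:=\eta_mK_m\ge n^c$. With $u_m=1/(\eta_mN)$ and the minimizer $s$ in (3), Lemmas 3(d) and 5(c) yield
$$
F_h\ge n\|f_0-s\|_n^2/\sigma_0^2+(U(u)-o(1))D .
$$
Comparing the two bounds and using Lemmas 5(b) and 1(b) again, we obtain, uniformly over typical $h$,
$$
\eta_m/\eta_m^*\to1,\qquad K_m^{-l}=o(\epsilon).\tag{8}
$$

**Step 2: the equivalent kernel.** The idea of this step goes back to Silverman (1984); see Wang, Shen and Ruppert (2009) for P-splines. Let $x=x_n$ stay in a compact subset of $(0,1)^p$. On $\mathcal S_K$, define the inner product
$$
\mathcal E(s,s')=\langle s,s'\rangle_n+Q_h(s,s')/n,
$$
where $Q_h(\cdot,\cdot)$ is the bilinear form of (2). Let $G$ satisfy $\mathcal E(G,s)=s(x)$ for all $s\in\mathcal S_K$. Then
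$$
f(x)\mid h,\sigma,y\ \sim\ \mathrm N\big(\langle G,y\rangle_n,\ \sigma^2G(x)/n\big).\tag{9}
$$

Consider the corresponding problem on $\mathbb R^p$, with square-summable coefficients and quadratic form $\int s^2+|K|^{-1}\sum_m\rho_m\|\Delta_m^q\theta\|^2$. By Fourier inversion, its representer $\tilde G$ has coefficients $\tilde\theta_j=\sum_{j'}g_{j-j'}\psi_{j'}(x)$, where
$$
g_j=\frac1{(2\pi)^p\prod_m\eta_m}\int_{|t_m|\le\pi r_m}\frac{e^{\mathrm i\sum_mj_mt_m/r_m}}{\Lambda(t)}\,dt,\qquad 
\Lambda(t)=\prod_ma(t_m/r_m)+\sum_m|w_m|^{2q},
$$
and $w_m=r_m(e^{\mathrm it_m/r_m}-1)$.

On the domain of integration, $|w_m|\asymp|t_m|$, and the derivatives of $w_m$ are bounded. The periodic functions $1/\Lambda$ and $w_m^q/\Lambda$, and each of their derivatives, are therefore $O((1+\|t\|)^{-q})$. This bound is integrable because $q>p$. Integration by parts gives, for every fixed $k$,
$$
|\tilde\theta_j|+r_m^q|\Delta_m^q\tilde\theta_j|\lesssim D\,(1+N\|j/K-x\|)^{-k}.\tag{10}
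$$

Let $\varphi$ have Fourier transform $(1+\sum_mt_m^{2q})^{-1}$, and put $\varphi_\eta(z)=\varphi((z-x)/\eta)/\prod_m\eta_m$. The function $\varphi$ and its gradient decay faster than every power. Since $r_m\ge n^c$, the function $1/\Lambda$, extended by zero, is within $O(n^{-c'})$ of this transform in $L_1$. It follows that $\|\tilde G-\varphi_\eta\|_\infty\lesssim Dn^{-c'}$ for some $c'>0$.

Combine this with (10) and the cell counts of Lemma 1(a) at resolution $\lceil N\rceil$. We obtain
$$
\|\tilde G-\varphi_\eta\|_n^2+\|\tilde G-\varphi_\eta\|_2^2\lesssim Dn^{-c'},\qquad \|\tilde G\|_2^2\lesssim D,\qquad \langle|\tilde G|,1\rangle_n\lesssim1 .\tag{11}
$$

Now restrict $\tilde G$ to the unit cube, and extend the coefficients of $s\in\mathcal S_K$ by zero. The difference $\mathcal E(\tilde G,s)-s(x)$ has three sources. The empirical inner product contributes $O(\delta_K\sqrt D\|s\|_2)$. The first two terms of (2) contribute $O(\rho_0\sqrt D\|s\|_2)$. The boundary contributes $O(\|s\|_2/n)$, by (10) with $k$ large. Since $|K|\le\sqrt n$ and $D\le n^{1/3}$,
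$$
\mathcal E(G-\tilde G,G-\tilde G)^{1/2}\lesssim n^{-1/12}\sqrt{\log n}.\tag{12}
$$
We have $G(x)=\mathcal E(G,G)$ and $G(x)-\tilde G(x)=\mathcal E(G,G-\tilde G)$. Together with (8), (11) and Lemma 1(a), this gives
$$
G(x)\sim\frac{\varphi(0)}{\prod_m\eta_m^*},\qquad \|\varphi_{\eta^*}\|_n^2\sim\frac{\int\varphi^2}{\prod_m\eta_m^*}.\tag{13}
$$

**Step 3: the bias.** Let $s=s_{f_0}$, with coefficients $\theta$. By the definition of $G$,
$$
\langle G,f_0\rangle_n-f_0(x)=\langle G,f_0-s\rangle_n+(s-f_0)(x)-Q_h(G,s)/n .
$$
The first two terms are $o(\epsilon)$ by Lemma 4(a), (8), (11) and (12). Since $Q_h(s)/n\lesssim\epsilon^2$, inequality (12) allows us to replace $G$ by $\tilde G$ in the third term, with error $o(\epsilon)$. The first two terms of (2) then contribute $O(\rho_0\sqrt D)=o(\epsilon)$. The $m$th penalty contributes
$$
\frac{\eta_m^q}{|K|}\sum_j\big(r_m^q\Delta_m^q\tilde\theta_j\big)\big(K_m^q\Delta_m^q\theta_j\big).
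$$
By (10), the weights $|K|^{-1}r_m^q\Delta_m^q\tilde\theta_j$ have bounded total absolute mass, which concentrates where $j/K-x=o(1)$. Their sum over $\mathbb Z^p$ is zero. Lemma 4(b) and the uniform continuity of $\partial_m^qf_0$ show that the display is $o(\eta_m^q)=o(\epsilon)$.

**Step 4: the noise.** By (11) and (12), the variable $\langle G-\varphi_\eta,\varepsilon\rangle_n$ has standard deviation $O(n^{-c}\epsilon)$. On the typical set, the parameters $1/\lambda_m$ are polynomially bounded in $n$. For each $K$, the vector $G-\varphi_\eta$ is Lipschitz in these parameters with a polynomial constant. A union bound over a net of polynomial size shows that this variable is $o_P(\epsilon)$ uniformly over typical $h$.

Next, the Gaussian process $u\mapsto\epsilon^{-1}\langle\varphi_\eta,\varepsilon\rangle_n$, with $\eta_m=1/(u_mN)$, has increments of standard deviation $O(\|u-u'\|)$ near $u^*$. This follows from the decay of $\varphi$ and its gradient. Dudley's entropy bound and (8) allow us to replace $\eta$ by $\eta^*$. With Step 3, we obtain
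$$
\langle G,y\rangle_n=f_0(x)+X_n+o_P(\epsilon),\qquad X_n=\langle\varphi_{\eta^*},\varepsilon\rangle_n,
$$
uniformly over typical $h$.

**Step 5: conclusion.** Put $v_n^2=\sigma_0^2\varphi(0)/(n\prod_m\eta_m^*)$, which is of order $\epsilon^2$. The posterior of $\sigma$ concentrates at $\sigma_0$ by Lemma 2. By (9) and (13), the endpoints of $I_n(x)$ are therefore
$$
f_0(x)+X_n\pm z_\gamma v_n+o_P(v_n).
$$
The variable $X_n/v_n$ is centered Gaussian. With $\nu=p/(2q)$, its variance tends to
$$
\frac{\int\varphi^2}{\varphi(0)}=\frac{\int_0^\infty t^{\nu-1}(1+t)^{-2}dt}{\int_0^\infty t^{\nu-1}(1+t)^{-1}dt}=1-\nu .
$$
This gives the stated coverage and length. Since the sequence $x_n$ was arbitrary, the coverage converges uniformly on compact sets. ∎

### B Proofs of the Remaining Technical Results

**Proof of Lemma 1.** Part (a) follows from Bernstein's inequality for the entries of the Gram matrix on each cell. The number of entries, over all cells and all $K$, is polynomial in $n$.

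For (b), write $f_0-s=r+u$. Here $r$ is the residual of $f_0$ after cellwise projection in $L_2(\mu)$ onto the polynomials of (a), and $u$ is piecewise polynomial. The residual is bounded and does not depend on $s$. Bernstein's inequality gives
$$
\big|\|r\|_n^2-\|r\|_\mu^2\big|\lesssim\|r\|_\mu\sqrt{\log n/n}+\log n/n .
$$
Let $e(x)$ be the vector of an orthonormal basis of the piecewise polynomials, so that $\|e(x)\|^2\lesssim|K|$. The vectors $r(x_i)e(x_i)$ are centered. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives
$$
|\langle r,u\rangle_n|\lesssim\|u\|_\mu\big(\delta_K\|r\|_\mu+\sqrt{|K|}\log n/n\big).
$$
Both bounds hold for all $K$ by a union bound. With (a), they prove (b).

The sets in (c) form a class of VC dimension $O(|K|)$. Their expected uniform deviation is $O(\sqrt{|K|/n})$. The bounded differences inequality and a union bound over $K$ finish the proof. ∎

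**Proof of Lemma 2.** For fixed $K$, the entries of $H_h$ lie in $[-1,1]$ and are rational functions of $(1/\lambda_0,\dots,1/\lambda_p)$. They have degree at most $n$ and a common positive denominator. A collection of $M$ polynomials of degree at most $n$ in $p+1$ variables has at most $(CnM)^{p+1}$ sign patterns (Pollack and Roy, 1993). Compare each entry with a grid of mesh $n^{-5}$. It follows that $\{H_h\}$ has an entrywise $n^{-5}$-net of polynomial size.

We have $\|(I-H_h)f_0\|^2\le A_h$. Since $\omega(\xi)\ge\frac12\{\xi/(1+\xi)\}^2$, we also have $\operatorname{tr}H_h^2\le2\Omega_h$. Apply the Gaussian tail bounds for linear and quadratic forms on the net. With probability at least $1-n^{-20}$, we get $|\|\varepsilon\|^2-n\sigma_0^2|\lesssim\sqrt{n\log n}$ and, for all $h$,
$$
|\varepsilon^T(I-H_h)f_0|+\sum_{k=1}^2|\varepsilon^TH_h^k\varepsilon-\sigma_0^2\operatorname{tr}H_h^k|\lesssim\sqrt{(A_h+\operatorname{tr}H_h^2)\log n}+\log n.\tag{14}
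$$
In particular, $Y_h:=Z_h-\|\varepsilon\|^2$ equals $A_h-\sigma_0^2\operatorname{tr}H_h$ up to the right side of (14). Apart from a term independent of $h$, the quantity $-2\log m_h$ equals
$$
\ell_h=\Omega_h+\operatorname{tr}H_h+(2a_\sigma+n)\log\Big(1+\frac{Y_h}{2b_\sigma+\|\varepsilon\|^2}\Big).
$$

The rank of $H_h$ is $O(n/(\log n)^2)$, so $(\operatorname{tr}H_h)^2\lesssim n\Omega_h/(\log n)^2$. If $F_h\le n/\log n$, expanding the logarithm therefore gives
$$
\ell_h=F_h+O\big(F_h/\log n+(\log n)^2\big).
$$
If $F_h>n/\log n$, then either $A_h$ or $\Omega_h$ is at least $cn/\log n$. Since $Y_h\ge A_h/2-Cn/(\log n)^2$, we have $\ell_h\gtrsim n/\log n$ in both cases.

The prior mass assumption now gives $\int e^{-\ell_h/2}d\Pi\ge\exp\{-(T+T')/2-C_1T/\log n\}$. For large $C$, the values with $F_h>T+T'+CT/\log n$ thus have posterior mass at most $e^{-T/\log n}$. The restriction on $|K|$ follows from the prior tail and $\ell_h\ge-C(\log n)^2$. The bounds for typical $h$ follow from (14).

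To bound $W$, write $\mathbb E_*$ for the posterior average over $h$. Put
$$
\tau_h=\frac{2a_\sigma+n}{2b_\sigma+Z_h},\qquad \tau_*=\frac{2a_\sigma+n}{2b_\sigma+\|\varepsilon\|^2}.
$$
Since $\nabla_y\log m_h=-\tau_h(y-H_hy)$, differentiating $\hat f=\mathbb E_*H_hy$ gives
$$
\operatorname{div}\hat f=\mathbb E_*\operatorname{tr}H_h+\tau_*W-S,\qquad S=\mathbb E_*\big[(\tau_h-\tau_*)(H_hy-\hat f)^T(y-H_hy)\big].
$$
The map $\hat f$ and its derivatives have polynomial growth in $y$. The identity of Stein (1981), $\mathbb E_0\varepsilon^T(\hat f-f_0)=\sigma_0^2\mathbb E_0\operatorname{div}\hat f$, therefore yields
$$
\sigma_0^2\,\mathbb E_0(\tau_*W-S)=\mathbb E_0\mathbb E_*\big[\varepsilon^TH_h\varepsilon-\sigma_0^2\operatorname{tr}H_h-\varepsilon^T(I-H_h)f_0\big].
$$

All integrands are $O(n^2+n\|\varepsilon\|^2)$. Atypical $h$ and the complement of the event above thus contribute $O(1)$. On the remaining set, the bracket is $O(\sqrt{T\log n})$ by (14), and $|\tau_h-\tau_*|\lesssim T/n$. The corresponding part of $S$ is at most
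$$
CT\sqrt{W/n}\le\tau_*W/2+C'T^2/n .
$$
Hence $\mathbb E_0(\tau_*W)\lesssim\sqrt{T\log n}+T^2/n$. Since $\tau_*\to\sigma_0^{-2}$ in probability, the claim follows. ∎

**Proof of Lemma 3.** The $\xi_k^{-1}$ are the eigenvalues of $Q_h(s)/n$ relative to $\|s\|_n^2$. In particular, $\xi_k\le n\max(\kappa^2,\lambda_0)$.

We compare with arrays that are periodic with period $J_m$ in coordinate $m$. In one coordinate, the cyclic difference penalty has eigenvalues $\{2\sin(\pi k/J_m)\}^{2q_m}$. It exceeds the ordinary penalty by a nonnegative form of rank at most $q_m$. By interlacing, the ordered eigenvalues $\nu_{m,i}$ of the ordinary penalty dominate the list consisting of $q_m$ zeros followed by the ordered cyclic eigenvalues. Thus
$$
\nu_{m,i}\gtrsim\{(i-q_m-1)_+/J_m\}^{2q_m}.
$$
By (4), Lemma 1(a) and the min–max principle, the $\xi$'s can be indexed so that
$$
\xi_{i_1\dots i_p}\le C_0\Big/\sum_m\rho_m\nu_{m,i_m}.\tag{15}
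$$
For the uniform design, $C_0=1+o(1)$.

(a) Restrict to the trigonometric arrays with frequencies $|k_m|\le M_m$. Suppose that $\|s\|_n^2\ge g\|\theta\|^2/|K|$ on this subspace. Replacing the penalties by their cyclic versions, the min–max principle gives
$$
\Omega_h\ge\sum_{|k_m|\le M_m}\omega\Big(1\big/\big\{\rho_0+g^{-1}\textstyle\sum_m(2\pi\eta_mk_m)^{2q_m}\big\}\Big).\tag{16}
$$
By (4), we may always take $g$ to be a positive constant. The second claim follows with $M_m=\lfloor L_m/3\rfloor$.

(b) Choose $e_m>1/(2q_m)$ with $\sum_me_m=1$. For $t_m\ge0$ we have $(1+\sum_mt_m)^{-1}\le\prod_m(1+t_m)^{-e_m}$. Hence (15) gives
$$
\operatorname{tr}H_h\lesssim\prod_m\big\{1+J_m\min(1,\rho_m^{-1/(2q_m)})\big\}.
$$
For the local bound, use $(H_h)_{ii}=\sup_ss(x_i)^2/\{n\|s\|_n^2+Q_h(s)\}$. In the denominator, keep only the observations in cells meeting $R$ and the differences among coefficients active on those cells. This increases $(H_h)_{ii}$. The trace bound applies to the reduced problem with $J_m$ replaced by at most $rK_m+l+1$, which proves (b).

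(c) Keep only coordinate $m$ in (15), and use $\xi_k\lesssim n$ for its first $q_m+1$ indices. Then
$$
\Omega_h\lesssim\frac{|K|}{K_m}\Big[\log n+\sum_{i\le J_m}\log\{1+C(J_m/i)^{2q_m}\}\Big]\lesssim|K|.
$$

(d) A periodic array defines a spline with periods $J_m/K_m$ that agrees with $s$ on the unit cube. Its squared norm over one period is a circulant form with eigenvalues $|K|^{-1}\prod_ma(2\pi k_m/J_m)$. The part outside the unit cube involves only a bounded number of boundary layers of coefficients.

On the subspace used in (a), each layer in coordinate $m$ carries at most a fraction $(2M_m+1)/J_m$ of $\|\theta\|^2$, by the Cauchy–Schwarz inequality. We may therefore take
$$
g=1-C\max_m(M_m+1)/K_m-o(1).
$$
Choose $M_m=\lfloor B/\eta_m\rfloor$ for a constant $B$. Then $g\ge1-C(B+1)(\rho^\dagger)^{-1/(2q)}-o(1)$. After multiplication by $\prod_m\eta_m$, the sum in (16) is a Riemann sum over $|t_m|\le2\pi B$. Apply Fatou's lemma, and choose first $B$ and then $\rho^\dagger$ large.

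(e) Use (15) with the lists of zeros and cyclic eigenvalues. For $|k|\le J_m/2$, the quantity $\rho_m\{2\sin(\pi k/J_m)\}^{2q}$ is at least $c(\eta_mk)^{2q}$. It is asymptotic to $(2\pi\eta_mk)^{2q}$ when $\eta_mk$ is bounded. By dominated convergence, the indices with no zero eigenvalue contribute at most $(c_q+o(1))/\prod_m\eta_m$. The remaining indices contribute $O(\log n+\eta_1^{1-p})$, which is of smaller order.

(f) Bound $\|s\|_n^2$ by $1+o(1)$ times the circulant form in (d). The total cyclic penalty differs from the ordinary one by a form of rank $O(|K|/K_1)$. By interlacing, the exceptional eigenvalues and the zero frequency contribute $O(|K|\log n/K_1)=o(|K|)$. The other eigenvalues give $(1+o(1))|K|$ times a Riemann sum for $\Omega(\rho)$. This sum converges because the integrand has only a logarithmic singularity at the origin. ∎

**Proof of Lemma 4.** Let $u$ be a univariate polynomial of degree at most $l$. Then $u-u^{(l)}\beta$ has degree below $l$ between integers and has $l-2$ continuous derivatives. It is therefore a cardinal spline. This construction is linear and commutes with integer shifts. The $j$th coefficient of the spline is thus $\sum_{i=0}^lb_iu(j+i)$, for fixed numbers $b_i$ that sum to one. Define
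$$
\theta_j=\sum_{i\in\{0,\dots,l\}^p}b_{i_1}\cdots b_{i_p}\,f\big((j+i)/K\big).
$$
The resulting operator is a tensor product of local operators that are bounded in supremum norm and reproduce polynomials of degree below $l$.

Taylor's formula, applied in one coordinate at a time, gives the approximation bound in (a). Differences of $\theta$ are fixed linear combinations of differences of $f$, with weights summing to one. This gives the rest of (a), and also (b).

For (c), a Taylor expansion to total degree $l$ gives
$$
K_1^l(f-s_f)(x)=\sum_m\partial_m^lf(x)\,\beta(K_1x_m)+o(1)
$$
uniformly. Square and integrate over each cell. The cross terms vanish in the limit because $\beta$ has mean zero. ∎

**Proof of Lemma 5.** Lemma 1(b) gives $\|s-f\|_2\to0$. Since $f$ is nonconstant, Lemma 1(a) gives $\|s-\bar s\|_n\gtrsim1$. This proves (a).

For (b), consider a knot interval in direction $m$. There, $f$ equals a polynomial of degree below $l$, plus its $l$th Taylor term, plus $o(K_m^{-l})$ as $K_m\to\infty$. The monomial of degree $l$ has squared distance $cK_m^{-2l-1}$ from the polynomials of lower degree on that interval. Summing over intervals and integrating over lines proves the bound for all sufficiently large $K_m$ and all $s\in\mathcal S_K$. If $K_m$ stayed bounded along a subsequence, we could apply this bound at a fixed common multiple of its values. That would contradict $s\to f$.

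For (c), the left side equals $n\eta_m^{2q_m}S^2$, where $S^2=|K|^{-1}\|K_m^{q_m}\Delta_m^{q_m}\theta\|^2$. If $q_m<l$, the B-spline derivative formula and Jensen's inequality give $\|\partial_m^{q_m}s\|_2\le S$. For any $q_m$, the $q_m$th difference quotient of $s$ with step $1/K_m$ has coefficients $K_m^{q_m}\Delta_m^{q_m}\theta$. Its $L_2$ norm on $\{x_m\le1-q_m/K_m\}$ is therefore at most $S$. Under the respective assumption, the derivative or the difference quotient converges to $\partial_m^{q_m}f$ as a distribution. Weak lower semicontinuity of the norm proves (c). ∎

**Proof of Lemma 6.** Put $\nu=p/(2l)$, so that $\nu\le\min(p/8,1/2)$. The set $\{v\in\mathbb R_+^p:\sum_mv_m^{2l}\le t\}$ has volume $t^\nu\,\Gamma(1+\frac1{2l})^p/\Gamma(1+\nu)$. Also, $-\frac{d}{dt}\omega(1/t)=t^{-1}(1+t)^{-2}$. Integration by parts gives
$$
\pi^pc_l=\frac{1-\nu}{\nu}\,\Gamma\Big(1+\frac1{2l}\Big)^p\,\Gamma(1-\nu)\ge\frac{1-\nu}\nu\Big\{\frac{\pi/(2l)}{\sin(\pi/(2l))}\Big\}^p .
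$$
The inequality uses $\Gamma(1-\nu)\ge\Gamma(1-\frac1{2l})^p$, which follows from log-convexity, and the reflection formula.

For $l\ge4$ we have $\zeta(2l)\,l\,(9/16)^l\le0.403<\pi^2/24$. Therefore
$$
b^{1/(2l)}\le1+\frac{\zeta(2l)(9/16)^l}{l}\le1+\frac{\pi^2}{24l^2}\le\frac{\pi/(2l)}{\sin(\pi/(2l))}.
$$
It now suffices to prove that
$$
\nu\,\Omega(\rho^\circ)<(1-\nu)(3/2)^p.\tag{17}
$$

In the integral defining $\Omega(\rho^\circ)$, put $v=\max_mv_m$, which has density $pv^{p-1}$. Since $a\le1$, the argument of $\omega$ is at most $X=(3/2)^{2l}\sum_k(v+2k)^{-2l}$. The sum over $k\ne0$ is even and convex in $v\in[-1,1]$. It is thus bounded by its value at $v=1$, which is below $1.001$. Using $\omega(X)\le\log X-1+2/X$ and $2(2/3)^{2l}<0.08$, we get
$$
\omega(X)\le2l\log(3/2)-2l\log v-1+1.1\,v^{2l}.
$$
Integration gives $\nu\,\Omega(\rho^\circ)\le p\log(3/2)+1-\nu+1.1\nu^2$. Hence (17) follows from
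$$
p\log(3/2)+1.1\nu^2<(1-\nu)\{(3/2)^p-1\}.
$$
It is enough to check this at $\nu=\min(p/8,1/2)$:

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| left side, at most | 0.423 | 0.880 | 1.372 | 1.897 |
| right side, at least | 0.437 | 0.937 | 1.484 | 2.031 |

For $p\ge4$, increasing $p$ by one adds less than $0.41$ to the left side and more than $1$ to the right side. ∎

**Proof of Lemma 7.** Let $V_i$ be the posterior variance of $f(x_i)$. By Lemma 2 and the law of total variance, with probability tending to one,
$$
W\le\sigma_0^2n_Rv^2,\qquad\sum_{x_i\in R}V_i\le3\sigma_0^2n_Rv^2 .
$$
If $f_0(x_i)\in I_n(x_i)$, Chebyshev's inequality gives $|f_0(x_i)-\hat f(x_i)|^2\le2V_i/\gamma$.

By Markov's inequality, some typical $h$ has a conditional posterior mean $s\in\mathcal S_K$ with $\|s-\hat f\|^2\le2W$. The sum of $(f_0-s)^2(x_i)$ over the covered design points in $R$ is then at most $Cn_Rv^2$. Apart from at most $Cn_R/t^2$ of them, the covered points lie in
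$$
E=\{x\in R:|f_0-s|(x)\le tv\}.
$$

We use the one-dimensional sublevel set inequality (Carbery, Christ and Wright, 1999). It states that if $|u^{(l)}|\ge M$ on an interval, then the subset where $|u|\le\delta$ has length at most $C_l(\delta/M)^{1/l}$.

Take the coordinate $m$ in the hypothesis. On each knot interval in that direction, $\partial_m^l(f_0-s)=\partial_m^lf_0$. If $R$ has side $r$, at most $r\bar K+2\le2r\bar K$ such intervals meet each line through $R$. Thus $E$ occupies at most a fraction $C\bar K(tv/M)^{1/l}$ of the volume of $R$. Lemma 1(c) transfers this bound to the design points. Taking expectations over the errors completes the proof. ∎
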